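# Statistical Equality Constraints Can Require Exponentially Wide Shallow Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for constrained learning rest on the principle that a model class which approximates the optimal predictor has a small duality gap. For equality constraints, the bound of Barthakur and Chamon contains an additional term that measures the sensitivity of the feasible parameters. We show that this term cannot be dropped, even for cross-entropy classification under demographic parity with one-hidden-layer ReLU networks. In dimension $k+1$, we construct a problem whose solution is approximated to accuracy $O(2^{-k/2})$ at width $O(k)$, with constant feasibility margin and bounded multipliers. Yet the duality gap is at least $1/200$ until width $2^{k/2}/4$, however large the weights. Networks sixteen times wider have an exponentially small gap, as do networks of width $O(k)$ with two hidden layers. In a second problem, an equality has a constant gap although each of the two corresponding inequalities has none. Finally, under a density assumption, width polynomial in the magnitude of the weights is sufficient to remove the term and, in the worst case, necessary.

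## 1 Introduction

Requirements such as fairness are often imposed on a model as constraints on expected losses and then handled by Lagrangian methods. These problems are non-convex, so the approach needs justification. The usual argument has two steps. Over all integrable predictors, Lyapunov's convexity theorem gives strong duality. A parametrized class then inherits this property up to its approximation error $\nu$ [2, 3].

Barthakur and Chamon [1] extended the argument to equality constraints, assuming only that one optimal predictor is well approximated. Their bound has a new term, proportional to the distance $R(\nu)$ from nearly feasible to exactly feasible parameters. Since $R$ changes with the model class, it is unclear whether better approximation makes this term small. One might hope that, for standard networks, a few extra neurons can always repair a small constraint violation.

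We show that the repair can take exponentially many neurons, and that the duality gap stays bounded away from zero until they are available (Theorem 3.1). This happens for demographic parity, the leading application in [1]. It also happens in a problem whose inequality versions are strongly dual (Theorem 3.2). Both examples involve exponentially large weights, and we show that this is unavoidable when one feature has a bounded density (Theorem 4.1).

These results differ from known depth separations [8, 9, 10], which exhibit functions that shallow networks cannot approximate. Here a small shallow network approximates the solution very well. What it cannot do is change its response to group membership on a small part of the population while leaving the rest alone.

## 2 Problem formulation

### 2.1 Learning under one equality

Let $\ell,h$ be losses and $\mathbb D,\mathbb Q$ distributions. We study

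$$
P^\star=\inf_{\theta\in\Theta}\ \mathbb E_{\mathbb D}[\ell(f_\theta(x),y)]\quad\text{subject to}\quad \mathbb E_{\mathbb Q}[h(f_\theta(x),y)]=0. \tag{P}
$$

Write $\mathcal L(f)$ for the objective. The *functional problem* optimizes over $L^1(\mathbb D+\mathbb Q)$ instead. Its value is $P^\star_\phi$, and $\|\cdot\|_+$ denotes the norm of this space.

Our model class $\mathcal H_{m,W}$ consists of the *shallow networks* of width $m$,

$$
f(x)=c_0+\sum_{j=1}^m c_j[\alpha_j(x)]_+ ,
$$

where the $\alpha_j$ are affine and all weights and biases lie in $[-W,W]$.

**Fairness.** Let $y\in\{\pm1\}$ be a label. Let $a\in\{\pm1\}$ indicate two equally likely groups, determined by $x$. We regard $a$ as a second component of the label. Demographic parity for a logit $f$ is the problem

$$
\text{minimize }\ \mathbb E\log(1+\exp(-yf(x)))\quad\text{subject to}\quad \Delta(f):=\mathbb E[a\,\psi(f(x))]=0. \tag{P-DP}
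$$

For the *hard threshold* $\psi(z)=2\cdot\mathbf 1[z>0]-1$, the disparity $\Delta$ is the difference between the groups' acceptance rates. The theory of [1] needs Lipschitz losses, so unless stated otherwise we use the *ramp* $\psi(z)=\max\{-1,\min\{1,2z\}\}$, as in [5].

### 2.2 Dual formulation

The dual value of (P) is

$$
D^\star=\sup_{\mu\in\mathbb R}\ \inf_{\theta\in\Theta}\ \big\{\mathcal L(f_\theta)+\mu\,\mathbb E_{\mathbb Q}[h(f_\theta(x),y)]\big\}.
$$

Replacing each expectation by an average of $N$ samples gives $\hat D^\star$. We denote maximizers of the dual, empirical dual and functional dual by $\mu^\star$, $\hat\mu^\star$ and $\mu^\star_\phi$.

## 3 Lower bounds on the generalization error

For one equality and the space $L^1$, the assumptions of [1] read as follows.

**Assumption 1.** The interval $[-\xi,\xi]$ lies in the interior of the range of the constraint over $\Theta$, and likewise for the empirical constraint.

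**Assumption 2.** The distributions are atomless. The functional problem has a solution $\phi^\star$ with $\|\phi^\star-f_\theta\|_+\le\nu$ for some $\theta$.

**Assumption 3.** The losses are $L$-Lipschitz in the prediction, and $f_\theta(x)$ is $L_\theta$-Lipschitz in $\theta$.

**Assumption 4.** For each loss, with probability at least $1-\delta_0$, sample averages are uniformly within $\zeta=\zeta(N,\delta_0)$ of expectations, where $\zeta\to0$ as $N\to\infty$.

For $\mathcal H_{m,W}$ on a bounded domain, $L_\theta$ is finite. With Lipschitz losses and finitely many labels, Assumption 4 then follows from a covering of $\Theta$ and Hoeffding's inequality.

**The known upper bound.** Let $R(\nu)$ be the supremum, over parameters that violate the constraint by at most $L\nu$, of the distance to the feasible parameters. Theorem 3.1 of [1] states that, with probability at least $1-2\delta_0$,

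$$
|P^\star-\hat D^\star|\le(1+|\mu^\star_\phi|)L\nu+LL_\theta R(\nu)+(1+\max\{|\mu^\star|,|\hat\mu^\star|\})\,\zeta. \tag{1}
$$

**Main result.** In the next two theorems, $k\ge30$ is even and $\epsilon$ is a power of two with $2^{-k/2}\le\epsilon\le2^{-15}$.

> **Theorem 3.1.** There is a distribution with features in $[-2,2]^{k+1}$ such that, for all $m\ge2k+4$ and $W\ge2^{30k}$, problem (P-DP) over $\mathcal H_{m,W}$ has the following properties.
>
> **(a)** Assumptions 1–4 hold with $\xi=1/2$, $L=2$ and $\nu=4\epsilon$. All three multipliers lie in $[-2,2]$.
>
> **(b)** If $m<2^{k/2}/4$, then
> $$P^\star-D^\star\ge1/200,$$
> and $P^\star-\hat D^\star\ge1/200-3\zeta$ with probability at least $1-2\delta_0$.
>
> **(c)** If $m\ge4\epsilon2^k$, then $P^\star-D^\star\le3\epsilon$. The same bound holds for networks with two hidden layers of widths $2k+5$ and $3$ and weights bounded by $W$.

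Appendix B contains the proof. The first and last terms of (1) total at most $24\epsilon+3\zeta$ here, so the sensitivity term must account for essentially the whole gap.

Take $\epsilon=2^{-k/2}$. Approximation to accuracy $\nu$ then takes width $O(\log(1/\nu))$, whereas a small duality gap takes width $\Theta(1/\nu)$. Parts (b) and (c) locate this transition within a factor of $16$. In particular, $LL_\theta R(\nu)$ cannot be replaced by a function of $\nu$ that tends to zero, nor by a positive power of $\nu$ times a polynomial in width and dimension. This remains true if the constants depend on $L$, $\xi$ and the multipliers.

**The mechanism.** The two groups lie just above and just below the graph of the $\ell_1$ norm. A small network can tell them apart. However, we prove that a narrow shallow network with bounded risk changes its output by nearly the *same* amount across almost the entire graph (Proposition B.2).

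If this amount is not appreciably positive, the network misses a real group effect in the labels. Otherwise it weakly favors one group almost everywhere. Parity then forces it to neglect another informative feature, which has correlation $\epsilon$ with the group. Either choice has a constant cost.

**Remark 3.1 (Hard thresholds and tolerances).** The proof shows more than (b). Every shallow network of width below $2^{k/2}/4$ with $\Delta(f)\le\epsilon/4$ has risk at least $D^\star+1/200$. This also holds for the hard threshold. Since $\epsilon$ can be held fixed as $k$ grows, the obstruction does not depend on demanding exponentially accurate parity.

**Remark 3.2 (Comparison with inequalities).** By the previous remark, the example is also hard under a one-sided constraint. This is consistent with [3], which assumes that an entire function class is approximated. The next theorem isolates an obstruction specific to equalities.

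> **Theorem 3.2.** There is an instance of (P) with features in $[-2,2]^{k+1}$ such that, for $2k+2\le m<2^{k/2}/4$ and $W\ge2^{30k}$, Assumptions 1–4 hold with $\xi=1/2$, $L=3$ and $\nu=2\epsilon$, and
> $$P^\star_\phi=D^\star=\hat D^\star=0,\qquad P^\star\ge1/10 .$$
> If "$=0$" is replaced by either "$\le0$" or "$\ge0$", the primal and dual values are both zero.

Appendix C contains the proof. The identity $\hat D^\star=0$ holds for every sample.

## 4 Dependence on the weights

In both examples, the small networks that witness the assumptions have weights of size $2^{30k}$. The following upper bound explains why.

> **Theorem 4.1.** Suppose that (P) over $\mathcal H_{m,W}$ satisfies Assumptions 1–3 with $0<2L\nu\le\xi$. Suppose that the features lie in $[-2,2]^d$ and that their first coordinate has density at most $\varrho$ under $\mathbb D$ and $\mathbb Q$. Let $f_0$ be the network in Assumption 2, let $f_\pm\in\mathcal H_{m,W}$ have constraint values $\pm\xi$, and put $K=\max_\pm\|f_\pm-f_0\|_+$.
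>
> There is an absolute constant $C$ such that, whenever $M,W'\ge(2+m+d+W+\varrho+1/\nu)^C$, problem (P) over $\mathcal H_{M,W'}$ satisfies
> $$P^\star-D^\star\le(2+4LK/\xi)\,L\nu .$$

Appendix D contains the proof. The example of Theorem 3.1 has $\varrho=2k$ and admits $K\le7$. For $\epsilon=2^{-18}$, the displayed bound is below $1/200$. Taking $m=2k+4$ and $W=2^{30k}$, every parameter other than $W$ is $O(\log W)$, yet the conclusion requires $M\ge W^{1/60}/4$. Thus polynomial dependence on the magnitude of the weights is necessary. It cannot be improved to polynomial dependence on their bit length.

## 5 Conclusion

For shallow ReLU networks, approximating the optimal predictor does not imply approximate strong duality, even after exponential overparametrization. The sensitivity term in (1) therefore reflects a real obstruction. We have not determined the optimal power of $W$ in Theorem 4.1. Our lower bounds also use the growth of the objective at infinity, and we do not know whether they extend to uniformly bounded losses.

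## Appendix A. Related work

**Constrained learning.** The upper bounds closest to our setting are those of [1, 2, 3]. Non-convex Lagrangian games can lack pure equilibria, which motivates randomized predictors [6, 7]. Rahimi, Pougkakiotis and Kalogerias [4] work with dense classes, for which the duality gap vanishes. They also give an example in which continuous functions cannot realize a splice of two Lagrangian minimizers. That example concerns exact recovery of a solution, whereas ours concern the optimal value at finite width. We know of no earlier exponential width lower bound for the duality gap of a problem whose solution is already well approximated.

**Depth separation.** Exponential approximation lower bounds for shallow networks appear in [8]. Safran [10] obtains them with compact support and unrestricted weights, also using exponentially small geometric scales.

We borrow two ideas from this literature. One hyperplane can be close to only a small part of an $\ell_1$ sphere [9]. Also, the kinks of a shallow network extend along entire hyperplanes, which underlies exact non-representability results such as [11]. Proposition B.2 combines quantitative forms of these ideas into a statement about every narrow network with bounded mean output, without reference to a target function.

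## Appendix B. Proof of Theorem 3.1

### B.1 Preliminaries

Put $n=2^k$ and $\delta=n^{-30}$. Write points as $(u,v)\in\mathbb R^k\times\mathbb R$, and let $\mathbf e=(0,1)$. For $\sigma\in\{\pm1\}^k$, the *facet* $S_\sigma$ is the simplex with vertex set

$$
V_\sigma=\{0\}\cup\{(\sigma_ie_i,1):1\le i\le k\}.
$$

The union of the facets is $S=\{(u,\|u\|_1):\|u\|_1\le1\}$. For affine $\alpha$, define

$$
\|\alpha\|_\sigma=\max_{q\in V_\sigma}|\alpha(q)|,\qquad\|\alpha\|=\max_\sigma\|\alpha\|_\sigma .
$$

The latter is a norm. We apply both to vectors by viewing them as linear functions. Since $\mathbf e$ is the midpoint of $(\pm e_i,1)$, we have $|\alpha(\mathbf e)|\le\|\alpha\|$ and $|\nabla\alpha\cdot\mathbf e|\le2\|\alpha\|$.

To draw a random point $p\in S$, first choose $\sigma$ uniformly. Then independently choose $q,q'$ uniformly from $V_\sigma$, $w$ uniformly from $S_\sigma$, $\tau$ uniformly from $[0,1]$, and $\kappa\in[0,1]$ with density $2\kappa$. Set

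$$
p=(1-\kappa)\big(\tau q+(1-\tau)q'\big)+\kappa w. \tag{2}
$$

This law is atomless, and $p$ determines $\sigma$ almost surely.

**Lemma B.1.** *Let $\alpha$ be affine.*

*(a) We have $\|\alpha\|_\sigma\ge\|\alpha\|/3$ for all but at most one $\sigma$.*

*(b) If $\|\alpha\|_\sigma>0$, then for $s>0$,*
$$
\mathbb P\big(|\alpha(p)|\le s\mid\sigma,q,q',\tau,\kappa\big)\le\frac{4ks}{\kappa\|\alpha\|_\sigma},\qquad
\mathbb P\big(|\alpha(p)|\le s\mid\sigma\big)\le\frac{8ks}{\|\alpha\|_\sigma}.
$$

*(c) The coordinate $u_1$ of $p$ has density at most $2k$.*

*Proof.* (a) Suppose $\|\alpha\|_\sigma,\|\alpha\|_{\sigma'}\le s$ with $\sigma\ne\sigma'$. The point $\mathbf e$ is the midpoint of a vertex of each facet, so $|\alpha(\mathbf e)|\le s$. Every vertex outside $V_\sigma$ equals $2\mathbf e-q$ for some $q\in V_\sigma$. Hence $\|\alpha\|\le3s$.

(b) If the range of $\alpha$ on $S_\sigma$ has length $H>0$, then $\alpha(w)$ has density at most $k/H$. Indeed, the simplex contains the two cones over any level section with apexes at a minimizer and a maximizer of $\alpha$.

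We may assume $s<\|\alpha\|_\sigma/2$. If $H\le\|\alpha\|_\sigma/2$, the event is empty. Otherwise the conditional density of $\alpha(p)$ is at most $2k/(\kappa\|\alpha\|_\sigma)$. This proves the first bound, and $\mathbb E[1/\kappa]=2$ gives the second.

(c) Use the same density estimate with $H=1$. ∎

### B.2 Rigidity of shallow networks

> **Proposition B.2.** Let $f$ be a shallow network of width $m<\sqrt n/4$ with arbitrary weights, and let $A=\mathbb E|f(p+\delta\mathbf e)|$. There are $t\in\mathbb R$ and $G\subseteq S$ with $\mathbb P(p\notin G)\le1/(4\sqrt n)$ such that
> $$|f(p+\delta\mathbf e)-f(p-\delta\mathbf e)-t|\le A/n\qquad\text{for all }p\in G .$$

*Proof.* Write $f=\alpha_0+\sum_jc_j[\alpha_j]_+$, with $\alpha_0$ affine and $\|\alpha_j\|=1$ for $j\ge1$. Put $\rho=n^{-2}$ and $r=n^{-3}$.

Join neurons $j,l$ if $\min_\pm\|\alpha_j\pm\alpha_l\|\le r$, and call the connected components *clusters*. Since $[\alpha]_+=[-\alpha]_++\alpha$, we can change the sign of any $\alpha_j$ by adjusting $\alpha_0$. Doing so along spanning trees, we arrange that

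$$
\|\alpha_j-\alpha_l\|\le mr\le\rho/2\quad\text{within each cluster}. \tag{3}
$$

Call a point *$s$-clear* if $|\alpha_j|>s$ there for all $j\ge1$. Let $G$ be the set of $\rho$-clear points of $S$. Call $\sigma$ *regular* if $\|\alpha_j\|_\sigma\ge1/3$ for all $j\ge1$. By Lemma B.1, at most $m$ facets are irregular, and every regular facet satisfies

$$
\mathbb P(p\notin G\mid\sigma)\le24km\rho\le1/n. \tag{4}
$$

Thus $\mathbb P(p\notin G)\le(m+1)/n\le1/(4\sqrt n)$, because $\sqrt n/4$ is an integer.

**Step 1: derivatives along the facets.** Let $T=\|\nabla f(p)\|_\sigma$ if $p$ is $n^{-10}$-clear, and $T=0$ otherwise. We claim that

$$
\mathbb E[\kappa T]\le n^{11}A. \tag{5}
$$

List $V_\sigma$ as $q_0=0,q_1,\dots,q_k$. Put $\eta=n^{-10}/4$ and $p_i=p+\kappa\eta(q_i-w)$. Then

$$
|\alpha_j(p_i+\delta\mathbf e)-\alpha_j(p)|\le2\eta+2\delta<n^{-10}.
$$

If $p$ is $n^{-10}$-clear, all these points have its activation pattern, so

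$$
f(p_i+\delta\mathbf e)-f(p_0+\delta\mathbf e)=\kappa\eta\,\nabla f(p)\cdot q_i .
$$

Consequently $\kappa T\le\eta^{-1}\sum_{i=0}^k|f(p_i+\delta\mathbf e)|$.

The point $p_i$ is obtained from (2) by replacing $w$ with $(1-\eta)w+\eta q_i$. This is uniform on a subsimplex of relative volume $(1-\eta)^k\ge1/2$, so $\mathbb E|f(p_i+\delta\mathbf e)|\le2A$. Hence $\mathbb E[\kappa T]\le8(k+1)n^{10}A$, proving (5).

**Step 2: clusters that cross a facet.** Call a cluster $C$ *crossing* if one of its members takes values above $\rho$ and below $-\rho$ at two vertices $q,q'$ of a common facet. Put $\Gamma_C=\sum_{j\in C}c_j\nabla\alpha_j$. We claim that every crossing cluster satisfies

$$
\|\Gamma_C\|\le mn^{26}A. \tag{6}
$$

Fix such $C,q,q'$. By (3), every $j\in C$ has $\alpha_j(q)>\rho/2$ and $\alpha_j(q')<-\rho/2$. For $j\in C$ and $l\notin C$, choose $\lambda$ so that $\beta_{jl}=\alpha_l-\lambda\alpha_j$ has equal values at $q$ and $q'$. Since $\big||\lambda|-1\big|\le\|\beta_{jl}\|$,

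$$
r<\min_\pm\|\alpha_l\pm\alpha_j\|\le2\|\beta_{jl}\|.
$$

There are at most $m^2/4\le n/64$ such pairs, while at least $n/4$ facets contain $q$ and $q'$. By Lemma B.1(a), at least two of these facets satisfy $\|\beta_{jl}\|_\sigma\ge r/6$ for all pairs. Fix either one.

Consider the event that (2) draws these $\sigma,q,q'$, that $\kappa\in[\rho/16,\rho/8]$, and that $|\beta_{jl}(p)|>n^{-7}$ for all pairs. It does not depend on $\tau$. Given the other conditions, Lemma B.1(b) shows that the last one fails with probability at most

$$
\frac n{64}\cdot\frac{4kn^{-7}}{(\rho/16)(r/6)}=\frac{6k}n\le\frac12 .
$$

The event therefore has probability at least $\rho^2/(200n(k+1)^2)$.

On this event, regard $p$ and $T$ as functions of $\tau$. For $j\in C$, the function $\alpha_j(p(\tau))$ increases from at most $-\rho/4$ to at least $\rho/4$, with slope in $[\rho/2,2]$. Its zero $\tau_j$ lies in $[\rho/8,1-\rho/8]$. At that zero, every $l\notin C$ has $|\alpha_l|=|\beta_{jl}|>n^{-7}$.

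For $\omega\in[n^{-7}/8,n^{-7}/4]$, consider $\bigcup_{j\in C}[\tau_j-\omega,\tau_j+\omega]\subset[0,1]$. Throughout this union, neurons outside $C$ have $|\alpha_l|>n^{-7}/2$, so they do not switch within any component. At the endpoints of the components, neurons in $C$ have $|\alpha_j|\ge\rho\omega/2>n^{-10}$. Thus the endpoints are $n^{-10}$-clear.

Each member of $C$ switches on in exactly one component. The increments of $\nabla f$ across the components therefore sum to $\Gamma_C$, and

$$
\|\Gamma_C\|_\sigma\le\sum_{j\in C}\big(T(\tau_j-\omega)+T(\tau_j+\omega)\big).
$$

Averaging over $\omega$ gives $\|\Gamma_C\|_\sigma\le8mn^7\int_0^1T(\tau)\,d\tau$. Hence

$$
n^{11}A\ \ge\ \mathbb E[\kappa T]\ \ge\ \frac{\rho^2}{200n(k+1)^2}\cdot\frac\rho{16}\cdot\frac{\|\Gamma_C\|_\sigma}{8mn^7}.
$$

This holds on two facets, so Lemma B.1(a) yields $\|\Gamma_C\|\le76800(k+1)^2mn^{25}A$. Since $k\ge30$, (6) follows.

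**Step 3: the remaining neurons.** Consider a neuron in a non-crossing cluster. If none of its vertex values is below $-\rho$, it is active throughout $G$. If none is above $\rho$, it is inactive throughout $G$.

Otherwise, it has vertices of both kinds. They share no facet, so they are $(e_i,1)$ and $(-e_i,1)$ for some $i$. Every facet contains exactly one of them, and no vertex of the opposite kind. On $G\cap S_\sigma$, the activation indicator of the neuron is therefore $(1\pm\sigma_i)/2$, with a sign independent of $\sigma$.

By (3), each crossing cluster is entirely active or entirely inactive at a point of $G$. Using (6), we obtain vectors $B_0,\dots,B_k$ such that $B(\sigma)=B_0+\sum_i\sigma_iB_i$ satisfies

$$
\|\nabla f(p)-B(\sigma)\|\le m^2n^{26}A\le n^{27}A/16\qquad(p\in G\cap S_\sigma). \tag{7}
$$

**Step 4: the vertical derivative.** For regular $\sigma$, (4) gives $\mathbb E[\kappa\mathbf 1_G\mid\sigma]\ge1/2$, while (5) gives $\mathbb E[\kappa T\mid\sigma]\le n^{12}A$. So some point of $G\cap S_\sigma$ has $T\le2n^{12}A$. By (7), $\|B(\sigma)\|_\sigma\le n^{27}A$.

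Fix $i\ge1$ and another coordinate $l\ne i$. Varying $\sigma_i,\sigma_l$ partitions the cube into $n/4>m$ squares, so one square consists of regular facets. On it, the function

$$
F(\sigma)=B(\sigma)\cdot(\sigma_le_l,1)=\sigma_lB(\sigma)_l+B(\sigma)\cdot\mathbf e
$$

has absolute value at most $n^{27}A$. Because $B$ is affine, the average of $\sigma_iF(\sigma)$ over the square is $B_i\cdot\mathbf e$. Thus $|B_i\cdot\mathbf e|\le n^{27}A$, and (7) gives

$$
|\nabla f(p)\cdot\mathbf e-B_0\cdot\mathbf e|\le(k+1)n^{27}A\qquad(p\in G).
$$

For $p\in G$, no neuron switches between $p-\delta\mathbf e$ and $p+\delta\mathbf e$, since $2\delta<\rho$. The difference of the outputs is therefore $2\delta\nabla f(p)\cdot\mathbf e$. Taking $t=2\delta B_0\cdot\mathbf e$ completes the proof. ∎

### B.3 The instance and its functional solution

Draw $p$ from (2). Given $p$, let $a=\sigma_1$ with probability $(1+\epsilon)/2$ and $a=-\sigma_1$ otherwise. Define

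$$
x=p+a\delta\mathbf e,\qquad\phi_0(x)=2\sigma_1+a,\qquad\mathbb P(y=1\mid x)=\frac1{1+\exp(-\phi_0(x))}.
$$

Both $\mathbb D$ and $\mathbb Q$ are this law, and $\|\cdot\|_1$ denotes its $L^1$ norm when applied to functions. The Bayes logit $\phi_0$ has risk $\mathcal L_0\le\log2$ and disparity $\Delta(\phi_0)=\epsilon$.

The networks

$$
g(u,v)=\frac{v-\|u\|_1}\delta,\qquad f_0=g+2\big([u_1/\delta+1]_+-[u_1/\delta-1]_+-1\big)
$$

have widths $2k+2$ and $2k+4$, with weights at most $1/\delta$. On the support, $g=a$. Also $|f_0-\phi_0|\le2$, and the two agree unless $|u_1|<\delta$. Lemma B.1(c) therefore gives, for either choice of $\psi$,

$$
\|f_0-\phi_0\|_1\le n^{-3},\qquad|\Delta(f_0)-\epsilon|\le n^{-3}. \tag{8}
$$

Let $\varphi(z)=\log(1+\exp z)$ and $\mathrm{kl}(z,z_0)=\varphi(z)-\varphi(z_0)-\varphi'(z_0)(z-z_0)$. Write $\bar f$ for $f$ clipped to $[-3,3]$. Since $\varphi''\ge1/23$ on that interval,

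$$
\mathcal L(f)-\mathcal L_0=\mathbb E\,\mathrm{kl}(f,\phi_0)\ge\tfrac1{46}\,\mathbb E(\bar f-\phi_0)^2. \tag{9}
$$

**Lemma B.3.** *The functional problem has a solution with $\|\phi^\star-f_0\|_+\le4\epsilon$.*

*Proof.* Change $\phi_0$ from $3$ to $-1/2$ on a set of features of probability $\epsilon/2$ inside $\{a=\sigma_1=1\}$. The resulting $\phi^\star$ is feasible, and $\|\phi^\star-f_0\|_+\le2(7\epsilon/4+n^{-3})\le4\epsilon$.

For optimality, it suffices that $\phi^\star$ minimizes $\mathrm{kl}(z,\phi_0)+\mu a\psi(z)$ pointwise for $\mu=\mathrm{kl}(-1/2,3)/2$. If $a=-\sigma_1$, then $z=\phi_0$ minimizes both terms.

If $a=\sigma_1=1$, the minimum over $z\ge1/2$ is $\mu$, attained at $3$. The minimum over $z\le-1/2$ is also $\mu$, attained at $-1/2$. On $[-1/2,1/2]$ the function is convex, and its derivative at the left endpoint is

$$
\varphi'(-1/2)-\varphi'(3)+2\mu>-0.58+0.75>0 .
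$$

So both $3$ and $-1/2$ are minimizers. The case $a=\sigma_1=-1$ is symmetric. ∎

### B.4 Duality gap

**Lemma B.4.** *For either choice of $\psi$, a shallow network of width below $\sqrt n/4$ with $\Delta(f)\le\epsilon/4$ satisfies $\mathcal L(f)\ge\mathcal L_0+1/185$.*

*Proof.* We may assume $\mathcal L(f)\le1$. Each label has conditional probability at least $1/22$, and one of them incurs loss at least $|f(x)|$. Hence $\mathbb E|f(x)|\le22$, and Proposition B.2 applies with $A\le50$. Its exceptional set has probability at most $\epsilon/4$.

Let $\mathbb E_0$ denote expectation when $a$ is uniform and independent of $p$. The true law of $(p,a)$ has density $1+\epsilon a\sigma_1$ relative to this one. Write $f^\pm=f(p\pm\delta\mathbf e)$. We show that

$$
\mathbb E_0(\bar f-\phi_0)^2\ge1/4. \tag{10}
$$

Suppose first that $t\le A/n$. On $G$ we have $\bar f^+-\bar f^-\le100/n$, whereas the corresponding values of $\phi_0$ differ by $2$. The mean of the two squared errors is at least $(1-50/n)^2$, which implies (10).

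Suppose instead that $t>A/n$. Then $f^+>f^-$ on $G$. Since $\psi$ is nondecreasing, $\mathbb E_0[a\psi(f)]\ge-\epsilon/4$. From

$$
\epsilon/4\ \ge\ \Delta(f)=\mathbb E_0[a\psi(f)]+\epsilon\,\mathbb E_0[\sigma_1\psi(f)]
$$

we get $\mathbb E_0[\sigma_1\psi(f)]\le1/2$.

Put $s=|\bar f-\phi_0|$. Since $\sigma_1\phi_0\ge1$, the quantity $1-\sigma_1\psi(f)$ is at most $[2s-1]_+$ for the ramp and at most $2\cdot\mathbf 1[s\ge1]$ for the hard threshold. Both are at most $2s^2$, so (10) holds again.

By (9), the excess risk is at least $(1-\epsilon)/184\ge1/185$. ∎

**Lemma B.5.** *For either choice of $\psi$, every class containing $f_0$ and $-g$ has $\mathcal L_0\le D^\star\le\mathcal L_0+2\epsilon$.*

*Proof.* The lower bound follows by taking $\mu=0$. Let $\epsilon'=\Delta(f_0)>0$. We have $\Delta(-g)=-1$ and $\mathcal L(-g)\le3/2$. Average the Lagrangians of $f_0$ and $-g$ with weights proportional to $1$ and $\epsilon'$. The terms in $\mu$ cancel, so $D^\star\le\mathcal L(f_0)+3\epsilon'/2$. Now apply (8). ∎

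**Lemma B.6.** *Both classes in Theorem 3.1(c) contain a feasible network of risk at most $\mathcal L_0+3\epsilon$.*

*Proof.* Let $U\subseteq\{\sigma_1=1\}$ be an event of probability $\epsilon$ determined by $p$, and put $Z=U\cap\{a=1\}$. Then

$$
\mathbb P(Z)=\epsilon(1+\epsilon)/2,\qquad\Delta(\phi_0-4\cdot\mathbf 1_Z)=-\epsilon^2\le-1/n .
$$

Suppose a network $\chi$ satisfies $\|\chi-\mathbf 1_Z\|_1\le n^{-3}$. As $\Delta$ is $2$-Lipschitz in $L^1$, we have $\Delta(f_0-4\chi)<0<\Delta(f_0)$. Some $f_0-\lambda\chi$ with $0<\lambda<4$ is therefore feasible. Its risk is at most $\mathcal L_0+4\mathbb P(Z)+5n^{-3}\le\mathcal L_0+3\epsilon$.

For one hidden layer, let $U$ be the union of a set $\Sigma$ of $\epsilon n$ facets with $\sigma_1=1$. Take

$$
\chi=\sum_{\sigma\in\Sigma}\Lambda\Big(\frac{v-\sigma\cdot u}\delta\Big),\qquad\Lambda(z)=[z]_+-2[z-1]_++[z-2]_+ .
$$

Each summand takes values in $[0,1]$ and equals $\mathbf 1[a=1]$ when $p$ is in its own facet. On another facet it is nonzero only if $|v-\sigma\cdot u|\le3\delta$ at $p$. This has conditional probability at most $12k\delta$ by Lemma B.1(b). The total error is at most $12kn\delta\le n^{-3}$, and the total width is $2k+4+3\epsilon n\le4\epsilon n$.

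For two hidden layers, choose $s>0$ so that $U=\{u_1\ge s\}$ has probability $\epsilon$. Take

$$
\chi=\big[g-[s-u_1]_+/\delta\big]_+ .
$$

Its error is at most $2k\delta$. The first layer needs one neuron beyond those of $f_0$. The second computes $\chi$, $[f_0]_+$ and $[-f_0]_+$. In both constructions, all weights are at most $1/\delta$. ∎

### B.5 Proof of Theorem 3.1

For $\lambda\in[-1,1]$, the constraint loss of $\lambda g$ equals $\psi(\lambda)$ at every data point. This gives Assumption 1 for every sample. Lemma B.3 gives Assumption 2. The losses are $2$-Lipschitz, so Assumptions 3 and 4 hold as noted in Section 3.

Each of the three dual functions is nonnegative at zero. Testing with $\pm g$ shows that each is at most $3/2-|\mu|$. Their maximizers therefore lie in $[-2,2]$, proving (a). On that interval, the population and empirical Lagrangians differ by at most $3\zeta$ with probability at least $1-2\delta_0$. Hence $|D^\star-\hat D^\star|\le3\zeta$ with that probability.

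Lemmas B.4 and B.5 give $P^\star-D^\star\ge1/185-2\epsilon\ge1/200$, proving (b) and Remark 3.1. Lemmas B.5 and B.6 give (c). ∎

## Appendix C. Proof of Theorem 3.2

Draw $p$ from (2), let $y$ be an independent uniform sign, and set $x=p+y\delta\mathbf e$. Use this law for both expectations, with

$$
\ell(z,y)=\operatorname{dist}(z,\{-1,0,1\}),\qquad h(z,y)=yz-2\ell(z,y)-\epsilon .
$$

The networks $\pm g$ have zero loss and constraint loss $\pm1-\epsilon$ at every data point. The segment between them verifies Assumption 1. They also show that $D^\star=\hat D^\star=0$, and that both inequality problems have primal and dual value zero.

For a set of features $Z$ of probability $\epsilon$, the function $g\mathbf 1_Z$ is feasible with zero loss. Its distance from the zero network in $\|\cdot\|_+$ is $2\epsilon$. This gives $P^\star_\phi=0$ and Assumption 2. The losses are $3$-Lipschitz.

Now let $f$ be feasible with $\mathcal L(f)\le1$. Since $|z|\le1+\ell(z,y)$, Proposition B.2 applies with $A\le4$. Put $s(p)=(f^+-f^-)/2$, and let $b(p)$ be the mean of the losses at $p\pm\delta\mathbf e$. Feasibility says that $\mathbb E[s-2b]=\epsilon$.

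The number $s$ is within $b$ of $\{0,\pm\frac12,\pm1\}$. Therefore

$$
|s|\le1+b,\qquad\text{and}\qquad s\le2b\ \text{ whenever }s\le1/3 .
$$

If $s\le1/3$ throughout $G$, then $\epsilon\le\mathbb P(p\notin G)\le\epsilon/4$, a contradiction. So $s>1/3$ somewhere in $G$, and Proposition B.2 gives $s\ge1/3-4/n$ throughout $G$. Using $s\ge-1-b$ elsewhere,

$$
\epsilon+2\mathcal L(f)=\mathbb E[s]\ge(1-\epsilon/4)(1/3-4/n)-\epsilon/4-\mathcal L(f).
$$

Thus $3\mathcal L(f)\ge1/3-2\epsilon$, and $\mathcal L(f)\ge1/10$. ∎

## Appendix D. Proof of Theorem 4.1

Write $H(f)$ for the constraint value. We have $|H(f_0)|\le L\nu$, and by symmetry we may assume $H(f_0)\ge0$. Put $r=\lfloor\xi/(2L\nu)\rfloor\ge\xi/(4L\nu)$.

**A functional correction.** The function

$$
s\mapsto\mathbb E_{\mathbb Q}\big[(h(f_-(x),y)-h(f_0(x),y))\,\mathbf 1[x_1\le s]\big]
$$

is continuous. It starts at zero and ends at a value at most $-\xi$. Hence there are $r$ intervals with disjoint interiors, each contributing $-\xi/r\le-2L\nu$. For one of them, say $U$, the function $\chi=(f_--f_0)\mathbf 1_U(x_1)$ satisfies

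$$
\|\chi\|_+\le K/r,\qquad H(f_0+\chi)\le-L\nu .
$$

**Approximation by a network.** Below, "polynomial" refers to $2+m+d+W+\varrho+1/\nu$. The function $f_--f_0$ is polynomially bounded. By the density assumption, replacing $\mathbf 1_U$ with a trapezoid of polynomial slope changes $\chi$ by at most $\nu/2$ in $\|\cdot\|_+$.

The result is a sum of at most $2m+1$ terms, each a Lipschitz function of two affine forms. Their ranges and Lipschitz constants are polynomially bounded. We use Jackson's theorem: a $1$-Lipschitz function on the two-dimensional torus has a trigonometric approximant of degree $j$ with uniform error $O(1/j)$.

After rescaling and periodic extension, each term is thus approximated to any inverse polynomial accuracy by polynomially many sinusoids, with polynomially bounded frequencies and coefficients. Each sinusoid depends on one affine form. Piecewise linear interpolation approximates it to inverse polynomial accuracy with polynomially many ReLUs. We obtain a shallow network $\tilde\chi$ of polynomial width and weights with $\|\tilde\chi-\chi\|_+\le\nu$.

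**Exact feasibility.** Since $H(f_0+\tilde\chi)\le0\le H(f_0)$, some $f_0+\lambda\tilde\chi$ with $\lambda\in[0,1]$ is feasible. It belongs to $\mathcal H_{M,W'}$ if $C$ is large enough. Its distance from $\phi^\star$ is at most $2\nu+K/r$, so

$$
P^\star\le P^\star_\phi+(2+4LK/\xi)L\nu .
$$

Finally, the functional problem is strongly dual when the features are atomless, its value is finite and Assumption 1 holds [1, Proposition B.1]. Restricting the class can only increase the dual value. Hence $D^\star\ge P^\star_\phi$, which completes the proof. ∎
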